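\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\hN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Network-Independent Stepsize Rule with Generic Superlinear Convergence for Pseudo-gradient Voltage Control in Linearized Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pseudo-gradient volt/var control of Zhou, Farivar and Chen converges if its stepsize is below a bound that depends on the whole network. We remove this condition. We give one explicit rule by which each inverter computes its stepsize from a common time index and its own current residual, with no memory, communication or network data. We work with the linearized radial model, fixed loads, exact measurements and unknown bounded delays. The control then converges for all continuous non-increasing control functions. For Lipschitz control functions it converges geometrically, and for almost every operating condition it converges R-superlinearly, that is, faster than every geometric sequence. If the control functions are also twice differentiable at the equilibrium, the error is $\exp(-\Omega(t\log t))$, and a Chebyshev-accelerated rate holds after a polynomial transient. The transient that our proof requires for the superlinear bound is exponential in the network size. No rule that uses only the time index, or only the size of the residual, converges geometrically on all networks.
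\end{abstract}

\section{Notation}

\begin{tabular}{ll}
$t$ & time index, $t\in\{1,2,\ldots\}$\\
$\hN$ & set of controlled buses, $\hN=\{1,\ldots,n\}$\\
$v_i,\ q_i$ & voltage magnitude and reactive power injection at bus $i$\\
$\Omega_i,\ \omega_i$ & feasible interval $[q_i^{\min},q_i^{\max}]$ and its length $\omega_i>0$\\
$X$ & reactance matrix\\
$f_i,\ \alpha_i$ & control function and its Lipschitz constant, $A=\diag(\alpha_i)$\\
$\tau$ & bound on the measurement delays\\
$\kappa,\ K$ & $\kappa=1+\lambda_{\max}(AX)$ and $K=\kappa(\tau+1)$\\
$\xi(t)$ & error $q(t)-q^*$\\
$[x]_a^b$ & projection of $x$ onto $[a,b]$
\end{tabular}

\vspace{3mm}
We drop the bus index to denote a vector, and write $\Omega=\prod_i\Omega_i$. Logarithms are natural.

\section{Introduction}

Photovoltaic and wind generation can move the voltages of a distribution feeder within seconds. Inverters can respond on this time scale by adjusting their reactive power. Many feeders have no real-time communication and no reliable model, so each inverter should be able to act on its own measurements.

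In the pseudo-gradient control of Zhou, Farivar and Chen \cite{ZFC}, each inverter moves its injection a fraction $\gamma$ of the way towards the value prescribed by its volt/var curve. Their main result \cite[Theorem 2]{ZFC} is that this converges when $\gamma$ is below a threshold determined by the reactance matrix and by all the curves. The method is developed further in \cite{Z21}, and related local rules are analyzed in \cite{ZL}. Yuan et al.\ \cite{YFSC} treat monotone $L$-Lipschitz controllers under the condition $\gamma<\min\{1,2/(1+L^2\|X\|_2^2)\}$. Delays are considered in \cite{QLD}. Proximal rules with momentum \cite{KZGB,GMCK} have iteration bounds that scale with the square root of a condition number. Dong and Cui \cite{DC} learn linear gains from local data, within a range that is assumed to be stabilizing. All these guarantees need a stepsize or gain range chosen from network data, and none is faster than geometric.

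Optimization offers stepsizes that adapt to unknown constants \cite{MM,CKS,Unk}. They are designed for a solver that sees the whole gradient, or for agents that exchange messages. An inverter sees one coordinate of the residual and receives no messages.

In this paper we keep the pseudo-gradient update and change only its stepsize, which stays in $[0,1]$. The same rule is used at every bus of every network. On the linearized model, with fixed loads, a common time index, and exact measurements delayed by at most $\tau$ steps, Theorem~\ref{thm:main} gives the following.
\begin{itemize}
\item The control converges for all continuous non-increasing curves. There is no stepsize condition and no bound on the slopes.
\item For Lipschitz curves it converges geometrically, with a time constant arbitrarily close to $\kappa(\tau+1)/2$. For large $\kappa$ this matches the best guarantee that constant stepsizes can give.
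\item For Lipschitz curves and almost every operating condition, $\|\xi(t)\|^{1/t}\to0$.
\item If the curves are also twice differentiable at the equilibrium, the time constant drops to about $\sqrt\kappa(\tau+1)/2$ after a polynomial transient, and eventually $\|\xi(t)\|\le t^{-ct}$ for some $c>0$.
\end{itemize}
To our knowledge, this is the first superlinear convergence result for local volt/var control without memory or network data. Its constants are large. It shows what local stepsizes can achieve in principle, and we do not propose the rule as a field setting.

Several ingredients are classical. Stepsizes equal to reciprocals of eigenvalues or of Chebyshev nodes come from Richardson's method \cite{Young}. Trying every candidate in a list is the idea of Levin's universal search \cite{Levin} and of M{\aa}rtensson's universal stabilizer \cite{Mart}, both of which store the state of the search. Gains that depend on the time and the current error appear in funnel control \cite{IRS}. Our contribution is a way to run such a search with no stored state and no coordination: the logarithm of the residual selects the candidate. Buses with residuals of comparable size select the same one, and buses with much smaller residuals have a negligible effect.

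Section~\ref{sec:model} describes the model. Section~\ref{sec:rule} presents the rule and proves its convergence. Section~\ref{sec:comp} compares it with other classes of stepsizes, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

\subsection{Power flow model}

As in \cite{ZFC}, we use the linearized branch flow model of a radial network,
\begin{equation}\label{eq:pf}
v=Xq+\tilde v .
\end{equation}
Here $X_{ij}$ is the total reactance of the lines shared by the paths from the substation to buses $i$ and $j$. The constant vector $\tilde v$, which we call the \emph{operating condition}, collects the effect of the substation voltage and of all uncontrolled injections. We use only that $X$ is symmetric, entrywise nonnegative and positive definite \cite{FCL}.

We measure injections with the inner product and norm
\[
\langle\zeta,\zeta'\rangle=\frac{\zeta^TX\zeta'}{\omega^TX\omega},\qquad \|\zeta\|=\langle\zeta,\zeta\rangle^{1/2}.
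\]
Let $\chi=\sqrt{n\lambda_{\max}(X)/\lambda_{\min}(X)}\,\max_i\omega_i/\min_i\omega_i\ge1$. Then
\begin{equation}\label{eq:norms}
\|\zeta\|\le\max_i|\zeta_i|/\omega_i\le\chi\|\zeta\|,
\end{equation}
where the first inequality holds because $X$ is entrywise nonnegative. Our bounds depend on $\chi$ only through $\log\chi$.

\subsection{Local volt/var control}

We use the following assumptions on the control functions.
\begin{enumerate}
\item[A1:] Each $f_i:\mathbb R\to\Omega_i$ is continuous and non-increasing.
\item[A2:] Each $f_i$ is Lipschitz with constant $\alpha_i>0$.
\end{enumerate}
Thus the curves are clipped to the capacity limits, as is the piecewise linear droop curve used in \cite{ZFC}. We do not require the strict monotonicity or differentiability assumed there.

\begin{definition}
A pair $(v^*,q^*)$ is an equilibrium if $v^*=Xq^*+\tilde v$ and $q^*=f(v^*)$.
\end{definition}

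Under A1 an equilibrium exists by Brouwer's theorem. It is unique, since two equilibria satisfy $(q-q')^TX(q-q')=(f(v)-f(v'))^T(v-v')\le0$; see also \cite{FCL,YFSC}. Define
\[
\phi(\zeta)=f(v^*+X\zeta)-q^*,\qquad T_a(\zeta)=\zeta+a\,(\phi(\zeta)-\zeta).
\]
The last part of our main theorem uses one more assumption.
\begin{enumerate}
\item[A3:] There are $\eta\in(0,1]$ and a diagonal matrix $S^*$ with $0\preceq S^*\preceq A$ such that $\|\phi(\zeta)+S^*X\zeta\|\le\|\zeta\|^2/\eta$ whenever $\|\zeta\|\le\eta$.
\end{enumerate}
Given A1--A2, this holds if each $f_i$ is twice differentiable at $v_i^*$. For piecewise linear curves it holds unless some $v_i^*$ lies exactly at a corner.

For $\gamma\in(0,1]$, the pseudo-gradient control of \cite{ZFC} is
\[
D3:\quad q_i(t+1)=q_i(t)+\gamma\big(f_i(v_i(t))-q_i(t)\big),
\]
that is, $\xi(t+1)=T_\gamma(\xi(t))$. The projection onto $\Omega_i$ is inactive because the update is a convex combination. With $C(q)=-\sum_i\int_0^{q_i}f_i^{-1}$, the convergence condition of \cite[Theorem 2]{ZFC} is
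\[
C3:\quad \gamma<\frac{2}{\max_i\alpha_i\cdot\lambda_{\max}(\nabla^2C(q)+X)} .
\]

\subsection{Motivation for a new stepsize rule}

Since $\nabla^2C\succeq A^{-1}$ wherever it exists, C3 forces $\gamma<2/\kappa$. No inverter knows $\kappa$, which changes when the feeder is reconfigured or another inverter is connected. Even when $\kappa$ is known, constant stepsizes are slow for steep curves (Proposition~\ref{prop:const}). We therefore look for a stepsize that needs no network data and is not subject to this limit.

\section{Pseudo-gradient Control with a Network-Independent Stepsize}\label{sec:rule}

At time $t$, bus $i$ reads the voltage $v_i(t-\tau_i(t))$. The integers $\tau_i(t)\in[0,\tau]$ are arbitrary, and $\tau$ is unknown to the buses. The initial values $q(1-\tau),\ldots,q(1)\in\Omega$ are arbitrary. The \emph{residual} of bus $i$ and its \emph{depth} are
\[
d_i(t)=f_i\big(v_i(t-\tau_i(t))\big)-q_i(t),\qquad u_i(t)=\log\frac{\omega_i}{|d_i(t)|}\in[0,\infty].
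\]
Fix any $\delta\in(0,1/10]$. The same value works for all networks.

\begin{definition}
A \emph{program} consists of an integer spacing $h\ge1$ and steps $a_1,\ldots,a_m\in[0,1]$. It is played by using these stepsizes cyclically, each preceded by $h-1$ zero stepsizes. Its period is $P=mh$.
\end{definition}

We attach a program to each integer $k\ge0$ by a variant of the Elias code \cite{Elias}. Every $k\ge1$ can be written uniquely as $k=2^l(1+2c+2^{l+1}k')$ with integers $l,k'\ge0$ and $0\le c<2^l$. Output $z_1=2^l+c$, and repeat with $k'$ to obtain $z_2,z_3,\ldots$ until $k'=0$. Put $h=\lfloor(1+\delta)^{z_2}\rfloor$ and $m=z_3$. For $j=1,\ldots,m$, put
\begin{align}
a_j&=\Big(1+(\hat\kappa-1)\sin^2\tfrac{(2j-1)\pi}{4m}\Big)^{-1},\quad\hat\kappa=(1+\delta)^{z_4}, &&\text{if }z_1=1,\label{eq:cheb}\\
a_j&=\min\{1,\ z_{4+j}/z_4\}, &&\text{if }z_1\ge2.\label{eq:rat}
\end{align}
If there are too few outputs, put $h=m=1$ and $a_1=0$.

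The integers with first output $2^l+c$ form a residue class modulo $2^{2l+1}$. By induction, the integers whose outputs begin with given positive integers $z_1,\ldots,z_N$ form a residue class with modulus
\begin{equation}\label{eq:Q}
Q\le\prod_{j=1}^N2z_j^2 .
\end{equation}
We call $Q$ the \emph{modulus} of the program that these outputs specify.

Let $\nu=1/(\delta-\delta^2)$, and define
\[
t_k=\lceil3(k+1)^\nu\rceil,\qquad \bar\gamma(t)=\min\{1,\ 10\,t^{2\delta-1}\}.
\]
The sequence $g_k$ equals $\bar\gamma$ before time $t_k$ and plays the program of $k$ from then on:
\[
g_k(t)=\begin{cases}
\bar\gamma(t)&\text{if }t<t_k,\\
a_j&\text{if }t\ge t_k\text{ and }t-t_k\equiv jh-1\pmod P,\ 1\le j\le m,\\
0&\text{otherwise.}
\end{cases}
\]
Our control is the dynamical system
\begin{equation}\label{eq:D4}
D4:\ \left|\ \begin{aligned}
v(t)&=Xq(t)+\tilde v,\\
k_i(t)&=\Big\lfloor\Big(\frac{t^{1+\delta}}{u_i(t)+t^{2\delta}}\Big)^{\delta}\Big\rfloor,\\
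q_i(t+1)&=q_i(t)+g_{k_i(t)}(t)\,d_i(t).
\end{aligned}\right.
\end{equation}
The stepsize of bus $i$ depends only on $t$ and $|d_i(t)|/\omega_i$. It lies in $[0,1]$, so $q(t)\in\Omega$ and $\|\xi(t)\|\le1$ for all $t$.

The depths that select a given index $k$ form a strip, which moves deeper at a slowly increasing speed. If the program of a strip reduces the error faster than the strip moves, the strip pushes the error ahead of it, whatever the other strips do. By \eqref{eq:Q}, each program recurs periodically in $k$. So when one strip becomes too fast for its program, another with the same program is close behind.

We now make this precise. Write $E(t)=\max_{0\le j\le\tau}\|\xi(t-j)\|$. The first lemma is the standard estimate for a gradient step.

\begin{lemma}\label{lem:basic}
Suppose A1--A2 hold. In the norm $\|\cdot\|$, the map $\phi$ is $(\kappa-1)$-Lipschitz, and for $a\in[0,1]$ the map $T_a$ is Lipschitz with constant $\max\{1-a,\,a\kappa-1\}\le\kappa$. Moreover $|d_i(t)|\le\chi\kappa E(t)\,\omega_i$.
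\end{lemma}

\begin{proof}
We have $\phi(\zeta)-\phi(\zeta')=-SX(\zeta-\zeta')$, where $S$ is a diagonal matrix of secant slopes with $0\preceq S\preceq A$. The matrix $SX$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Its eigenvalues lie in $[0,\kappa-1]$, since $0\preceq X^{1/2}SX^{1/2}\preceq X^{1/2}AX^{1/2}$. This gives both Lipschitz constants. The last claim follows from $d_i(t)=\phi_i(\xi(t-\tau_i(t)))-\xi_i(t)$ and \eqref{eq:norms}.
\end{proof}

The next lemma handles a small common stepsize under delays. It uses a type of Lyapunov function that is familiar from asynchronous optimization \cite{ARock}. Let $\Delta q(t)=q(t+1)-q(t)$ and
\[
V(t)=\|\xi(t)\|^2+\sum_{j=1}^\tau(\tau+1-j)\|\Delta q(t-j)\|^2 .
\]
Since $\|\xi\|,\|\Delta q\|\le1$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Vfacts}
V(t)\le(\tau+1)^2,\qquad E(t)^2\le(\tau+1)V(t).
\end{equation}

\begin{lemma}\label{lem:delay}
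Suppose A1--A2 hold, and $\Delta q(t)=\gamma d(t)+\rho$ with $0\le\gamma\le1/(2K)$ and $\rho\in\mathbb R^n$. Then
\[
V(t+1)\le(1-\gamma)V(t)+2\|\rho\|\sqrt{V(t)}+2K\|\rho\|^2 .
\]
\end{lemma}

\begin{proof}
We omit the argument $t$. Put $\psi=d+\xi$ and $w_i=v_i(t)-v_i(t-\tau_i(t))$. By A1--A2, $\psi_i\big((X\xi)_i-w_i\big)\le-\psi_i^2/\alpha_i$. Hence
\[
2\psi^TX\xi\le-\psi^TA^{-1}\psi+w^TAw .
\]
We have $XAX\preceq\kappa X$ and $X\preceq(\kappa-1)A^{-1}$. With the Cauchy--Schwarz inequality, these give
\[
w^TAw\le\tau\kappa\sum_{j=1}^\tau\Delta q(t-j)^TX\Delta q(t-j),\qquad
d^TXd\le\kappa\big(\xi^TX\xi+\psi^TA^{-1}\psi\big).
\]
Let $\Sigma=\sum_{j=1}^\tau\|\Delta q(t-j)\|^2$. Combining the three inequalities,
\[
2\langle d,\xi\rangle\le-\|\xi\|^2-\|d\|^2/\kappa+K\Sigma .
\]
Therefore
\begin{align*}
V(t+1)-V(t)&=2\gamma\langle d,\xi\rangle+2\langle\rho,\xi\rangle+(\tau+1)\|\gamma d+\rho\|^2-\Sigma\\
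&\le-\gamma\|\xi\|^2-(1-\gamma K)\Sigma-\frac{\gamma}{\kappa}(1-2\gamma K)\|d\|^2+2\|\rho\|\|\xi\|+2K\|\rho\|^2 .
\end{align*}
Finally, $1-2\gamma K\ge0$ and $(1-\gamma K)\Sigma\ge\gamma\tau\Sigma\ge\gamma(V-\|\xi\|^2)$.
\end{proof}

The central lemma says that $D4$ inherits the rate of any program that contracts near the equilibrium.

\begin{lemma}\label{lem:key}
There is a constant $C_0$, depending only on $\delta$, with the following property. Suppose A1--A2 hold. Consider a program of the form \eqref{eq:cheb} or \eqref{eq:rat} with spacing $h\ge\tau+1$, period $P=mh$ and modulus $Q$. Let $r>0$ and $H\ge0$ satisfy
\begin{equation}\label{eq:contr}
\|T_{a_m}\circ\cdots\circ T_{a_1}(\zeta)\|\le e^{-rP}\|\zeta\|\quad\text{whenever }\|\zeta\|\le e^{-H}.
\end{equation}
Put $G=2\chi P\kappa^m$ and $R=rP+\log G+\log(1+1/(\delta r))$. If $t$ satisfies
\begin{equation}\label{eq:cond}
\Big(\frac{t^\delta}{r}\Big)^\delta\ge C_0(Q+R+H),\qquad
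\frac{t^\delta}{r}\ge(40K)^{\frac{1-\delta}{1-2\delta}},\qquad
\delta rt\ge R+t^{2\delta},
\end{equation}
then every trajectory of $D4$ satisfies $\|\xi(t)\|\le e^{-(1-4\delta)rt}$.
\end{lemma}

\begin{proof}
Choose $C_0\ge\delta^{-2}\ge100$ so large that $16y^\nu\le e^{y/10}$ for all $y\ge C_0$. Note that $K\le e^R$, $\chi\kappa\le e^R$ and $rP\le R$.

\emph{Step 1: choice of a strip.}
Let $y_0=\big(t^\delta/((1-2\delta)r)\big)^\delta$. Choose an index $k$ that carries the program and for which $y=k+\frac12$ lies in $[y_0,y_0+Q]$. By \eqref{eq:cond}, $y\ge\max\{C_0,100R,H\}$ and $Q\le\delta^2y_0$. For real $s>0$ define
\[
s_0=y^\nu,\qquad U(s)=s^{1+\delta}y^{-1/\delta}=s^{2\delta}(s/s_0)^{1-\delta},\qquad b(s)=U(s)-s^{2\delta}.
\]
The curve $b$ is the center of the strip.

We have $U(t)=(1-2\delta)rt\,(y_0/y)^{1/\delta}$ and $(y_0/y)^{1/\delta}\ge(1+\delta^2)^{-1/\delta}\ge1-\delta$. With the third condition in \eqref{eq:cond}, this gives
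\begin{equation}\label{eq:end}
(1-3\delta)rt\le U(t)\le(1-2\delta)rt,\qquad b(t)\ge(1-4\delta)rt+R .
\end{equation}
It also gives $U(t)\ge7t^{2\delta}$, so $t\ge7s_0$. Since $(1+\frac1{2y})^\nu\le e^{\nu\delta^2/2}<1.1$, we have
\[
3s_0\le t_k\le4s_0<t .
\]

For $s\ge s_0/2$ we have $U(s)\ge s^{2\delta}/2$ and $U(s)\ge s_0^{2\delta}/4\ge y^2/4$. Also $sb'(s)=(1+\delta)U(s)-2\delta s^{2\delta}$, and $U(s)/s$ is increasing. Hence
\begin{equation}\label{eq:slope}
0\le b'(s)\le(1+\delta)U(s)/s\le(1-\delta)r\qquad(s_0/2\le s\le t).
\end{equation}

A depth $b(s)+\sigma U(s)$ at time $s$ selects the index $\lfloor y(1+\sigma)^{-\delta}\rfloor$. If $|\sigma|\le1/y$, then $|y(1+\sigma)^{-\delta}-y|\le4\delta<\frac12$, so this index is $k$. Thus, for $s\ge s_0/2$,
\begin{equation}\label{eq:width}
|u_i(s)-b(s)|\le y/4\quad\Longrightarrow\quad k_i(s)=k .
\end{equation}

\emph{Step 2: the buses agree up to a negligible error.}
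Let $s,s'$ be integers with $s_0/2\le s\le s'\le\min\{s+P,t\}$, and put $\beta=e^{-b(s)}$. We claim that
\begin{equation}\label{eq:agree}
E(s')\le e^R\beta\quad\Longrightarrow\quad\|\Delta q(s')-g_k(s')d(s')\|\le e^{-y/5}\beta .
\end{equation}
Indeed, Lemma~\ref{lem:basic} gives $u_i(s')\ge b(s)-2R$ for every $i$, and \eqref{eq:slope} gives $0\le b(s')-b(s)\le R$. If $u_i(s')\le b(s)+y/5$, then $k_i(s')=k$ by \eqref{eq:width}, so bus $i$ uses exactly the stepsize $g_k(s')$. Otherwise $|d_i(s')|\le e^{-y/5}\beta\omega_i$, and the stepsize of bus $i$ differs from $g_k(s')$ by at most one. The claim follows from \eqref{eq:norms}.

\emph{Step 3: before time $t_k$.}
We show that $V(s)\le e^{-2b(s)}$ for all integers $s\in[s_0/2,t_k]$. At $s=\lceil s_0/2\rceil\le0.51s_0$ we have $b(s)\le-0.45s^{2\delta}\le-y^2/3\le-R$. So the bound holds there by \eqref{eq:Vfacts}.

Suppose it holds at some $s<t_k$, and put $\beta=e^{-b(s)}$. The second condition in \eqref{eq:cond} gives $s_0^{1-2\delta}\ge40K$, so $g_k(s)=10s^{2\delta-1}\le1/(2K)$. By \eqref{eq:Vfacts}, $E(s)\le e^R\beta$. Hence \eqref{eq:agree} and Lemma~\ref{lem:delay} give
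\[
V(s+1)\le\big(1-10s^{2\delta-1}+4Ke^{-y/5}\big)\beta^2\le\big(1-9s^{2\delta-1}\big)\beta^2 .
\]
Here we used $4Ke^{-y/5}\le4e^{-y/10}\le1/(4s_0)\le1/s$. Since $s+1\le4s_0$, the middle bound in \eqref{eq:slope} gives $b(s+1)-b(s)\le4.4s^{2\delta-1}$. So $V(s+1)\le e^{-2b(s+1)}$, which completes the induction.

In particular, the following holds at $s=t_k$:
\begin{equation}\label{eq:inv}
\|\xi(s)\|\le e^{-b(s)},\qquad E(s)\le e^{R-b(s)}.
\end{equation}
Moreover $b(s)\ge b(3s_0)\ge y^2\ge H$ for $t_k\le s\le t$.

\emph{Step 4: after time $t_k$.}
Suppose \eqref{eq:inv} holds at a time $s\in[t_k,t]$ with $s\equiv t_k\pmod P$. Put $\beta=e^{-b(s)}$ and $\varepsilon=e^{-R}\beta\ge e^{-y/5}\beta$. By the definition of $R$,
\begin{equation}\label{eq:Geps}
G\varepsilon\le\min\{1,\delta r\}\,e^{-rP}\beta .
\end{equation}
Let $\zeta^0=\xi(s)$ and $\zeta^j=T_{a_j}(\zeta^{j-1})$, so that $\|\zeta^j\|\le\kappa^m\beta$. Write $\xi^j=\xi(s+jh)$.

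We follow the trajectory for as long as the premise of \eqref{eq:agree} holds. During the $h-1$ zero stepsizes that start at time $s+jh$, the error stays within $(h-1)\varepsilon$ of $\xi^j$. At the next step every reading dates from time $s+jh$ or later, because $h-1\ge\tau$. By Lemma~\ref{lem:basic} and \eqref{eq:norms}, entry $i$ of the residual then differs from that of $\phi(\xi^j)-\xi^j$ by at most $\chi\kappa h\varepsilon\omega_i$. Hence
\[
\|\xi^{j+1}-T_{a_{j+1}}(\xi^j)\|\le h\varepsilon+\chi\kappa h\varepsilon\le2\chi\kappa h\varepsilon .
\]
Since $T_a$ is $\kappa$-Lipschitz, $\|\xi^j-\zeta^j\|\le2\chi hj\kappa^j\varepsilon$. So every error reached in this period is within $G\varepsilon$ of some $\zeta^j$, and its norm is at most
\begin{equation}\label{eq:inside}
(\kappa^m+1)\beta\le G\beta\le e^{R-rP}\beta .
\end{equation}
The premise of \eqref{eq:agree} therefore persists. By induction on time, these estimates hold up to time $\min\{s+P,t\}$.

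If $s+P\le t$, then \eqref{eq:contr}, \eqref{eq:Geps} and \eqref{eq:slope} give
\[
\|\xi(s+P)\|\le(1+\delta r)e^{-rP}\beta\le e^{-(1-\delta)rP}\beta\le e^{-b(s+P)} .
\]
Since $P>\tau$, \eqref{eq:inside} gives $E(s+P)\le e^{R-b(s+P)}$. So \eqref{eq:inv} holds at $s+P$, and hence at the start of the period that contains $t$. In that period, \eqref{eq:inside} and \eqref{eq:slope} give $\|\xi(t)\|\le e^{R-b(t)}$. The lemma follows from \eqref{eq:end}.
\end{proof}

From now on we fix $z_2$ and $z_4^*$ such that $h=\lfloor(1+\delta)^{z_2}\rfloor$ and $\hat\kappa=(1+\delta)^{z_4^*}$ satisfy
\begin{equation}\label{eq:round}
\tau+1\le h\le(1+\delta)(\tau+1),\qquad\kappa\le\hat\kappa\le(1+\delta)\kappa .
\end{equation}
Both can be taken to be positive integers no larger than $1+\log K/\log(1+\delta)$.

A first consequence is that $D4$ competes with every periodic schedule, even one designed for the given network, curves and loads.

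\begin{theorem}\label{thm:compete}
Suppose A1--A2 hold. Let $a_1,\ldots,a_m\in[0,1]$ and $\theta\in(0,1)$ satisfy $\|T_{a_m}\circ\cdots\circ T_{a_1}(\zeta)\|\le\theta^m\|\zeta\|$ for all $\zeta$ near $0$. Then every trajectory of $D4$ satisfies
\[
\limsup_{t\to\infty}\|\xi(t)\|^{1/t}\le\theta^{(1-5\delta)/(\tau+1)} .
\]
\end{theorem}

\begin{proof}
Let $\theta'\in(\theta,1)$. By Lemma~\ref{lem:basic}, changing each $a_j$ by at most $\sigma$ within $[0,1]$ changes the value of the composition by at most $m\kappa^m\sigma\|\zeta\|$. So the hypothesis holds with $\theta'$ for some positive rational steps. With spacing $h$, these form a program of type \eqref{eq:rat}. It satisfies \eqref{eq:contr} with $r=\log(1/\theta')/h$ and some $H$. For this fixed program, \eqref{eq:cond} holds for all large $t$. Apply Lemma~\ref{lem:key}, use $(1-4\delta)/(1+\delta)\ge1-5\delta$, and let $\theta'\downarrow\theta$.
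\end{proof}

\begin{theorem}\label{thm:main}
Suppose A1 holds. There is a constant $C_\delta$, depending only on $\delta$, such that the following statements hold for every initial condition and every sequence of delays bounded by $\tau$.
\begin{enumerate}
\item[(a)] The dynamical system $D4$ converges to the equilibrium.
\item[(b)] If A2 holds, then
\[
\|\xi(t)\|\le\exp\Big(-\frac{2(1-6\delta)\,t}{\kappa(\tau+1)}\Big)\quad\text{for all }t\ge C_\delta\big(K^{1+3\delta}+(\log\chi)^{1/\delta^2}\big).
\]
\item[(c)] If A2 holds and each $f_i$ is differentiable at $v_i^*$, then $\|\xi(t)\|^{1/t}\to0$. Under A2, this differentiability condition holds for Lebesgue-almost every $\tilde v$.
\item[(d)] If A2 and A3 hold, then
\[
\|\xi(t)\|\le\exp\Big(-\frac{2(1-7\delta)\,t}{\sqrt\kappa\,(\tau+1)}\Big)\quad\text{for all }t\ge C_\delta\big(K+\log(\chi/\eta)\big)^{C_\delta},
\]
and
\[
\|\xi(t)\|\le\exp\Big(-\frac{\delta^2\,t\log t}{10\,n^2(\tau+1)}\Big)\quad\text{for all sufficiently large }t.
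\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $u_i(t)\le t^{2\delta}$, then $k_i(t)+1>(t^{1-\delta}/2)^\delta$. This implies $3(k_i(t)+1)^\nu>t$, so bus $i$ uses the stepsize $\bar\gamma(t)$. Every other bus has $|d_i(t)|\le\omega_i\exp(-t^{2\delta})$. Hence
\[
\Delta q(t)=\bar\gamma(t)d(t)+O(\bar\gamma(t)^2),
\]
with constants that may depend on the network and on $\tau$. In particular, the delayed voltages differ from the current ones by $O(\bar\gamma(t))$. Monotonicity gives $(d_i(t)+\xi_i(t))\big(v_i(t-\tau_i(t))-v_i^*\big)\le0$. Summing over $i$, we get $\langle d(t),\xi(t)\rangle\le-\|\xi(t)\|^2+O(\bar\gamma(t))$. Therefore
\[
\|\xi(t+1)\|^2\le(1-2\bar\gamma(t))\|\xi(t)\|^2+O(\bar\gamma(t)^2).
\]
Since $\bar\gamma(t)\to0$ and $\sum_t\bar\gamma(t)=\infty$, it follows that $\xi(t)\to0$.

(b) Use the program with outputs $(1,z_2,1,z_4^*)$. Its only step is $a_1=2/(\hat\kappa+1)$. By Lemma~\ref{lem:basic}, $T_{a_1}$ has Lipschitz constant at most $(\hat\kappa-1)/(\hat\kappa+1)\le e^{-2/\hat\kappa}$. So \eqref{eq:contr} holds with $H=0$ and $r=2/(\hat\kappa h)$, and
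\[
\frac{2}{(1+\delta)^2K}\le r\le\frac2K .
\]
With constants that depend only on $\delta$, we have $Q=O(\log^4(2K))$ and $R=O(\log(2K\chi))$.

For $t$ in the stated range and $C_\delta$ large, $t^{\delta^2}\ge2C_0(Q+R)$. As $r\le2$, this gives the first condition in \eqref{eq:cond}. It also gives $R\le t^{2\delta}$. The second and third conditions then hold once $t$ exceeds a constant multiple of $K^{1/(1-2\delta)}\le K^{1+3\delta}$. Lemma~\ref{lem:key} gives the claim, since $(1-4\delta)/(1+\delta)^2\ge1-6\delta$.

(c) Let $S^*=\diag(-f_i'(v_i^*))$ and $J=I+S^*X$. As in Lemma~\ref{lem:basic}, $J$ is self-adjoint with eigenvalues $\mu_1,\ldots,\mu_n\in[1,\kappa]$. Take $a_j=1/\mu_j\in(0,1]$. The derivative of $T_{a_n}\circ\cdots\circ T_{a_1}$ at $0$ is $\prod_j(I-J/\mu_j)=0$. So Theorem~\ref{thm:compete} applies with every $\theta\in(0,1)$, and $\|\xi(t)\|^{1/t}\to0$.

The set of $v\in\mathbb R^n$ for which some $f_i$ is not differentiable at $v_i$ has measure zero. The exceptional operating conditions form its image under the Lipschitz map $v\mapsto v-Xf(v)$, which also has measure zero.

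(d) Let $J=I+S^*X$ and $\mu_1,\ldots,\mu_n$ be as above. For steps $a_1,\ldots,a_m\in[0,1]$, put $p(\mu)=\prod_j(1-a_j\mu)$. If $\|\zeta\|\le\eta\kappa^{-m}$, all intermediate points of the composition have norm at most $\eta$. So A3 gives
\[
\|T_{a_m}\circ\cdots\circ T_{a_1}(\zeta)-p(J)\zeta\|\le\sum_{j=1}^m\kappa^{m-j}\frac{(\kappa^{j-1}\|\zeta\|)^2}{\eta}\le\frac{m\kappa^{2m}}{\eta}\|\zeta\|^2 .
\]
Consequently, if $\max_j|p(\mu_j)|\le\frac12e^{-rP}$, then \eqref{eq:contr} holds with
\begin{equation}\label{eq:H}
H=rP+\log(2m\kappa^{2m}/\eta).
\end{equation}

For the first bound, use the outputs $(1,z_2,m,z_4^*)$ with $m=\lceil\sqrt{\hat\kappa}/\delta\rceil$. Then $p$ is the Chebyshev polynomial of the interval $[1,\hat\kappa]$, normalized by $p(0)=1$. On this interval the classical estimate \cite{Young} gives
\[
|p|\le2\Big(\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}\Big)^m\le2e^{-2m/\sqrt{\hat\kappa}}\le\tfrac12e^{-2(1-\delta)m/\sqrt{\hat\kappa}} .
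\]
So we may take $r=2(1-\delta)/(h\sqrt{\hat\kappa})\le2$. Each of $Q$, $R$, $H$ and $1/r$ is bounded by a polynomial in $K+\log(\chi/\eta)$ that depends only on $\delta$. Hence \eqref{eq:cond} holds in the stated range. Lemma~\ref{lem:key} gives the bound, since $(1-4\delta)(1-\delta)(1+\delta)^{-3/2}\ge1-7\delta$.

For the second bound we choose a different program for each $t$. Let $L=\lceil t^{\delta^2/(5n)}\rceil$, and use the outputs
\[
\big(2,\ z_2,\ n,\ L,\ \lceil L/\mu_1\rceil,\ldots,\lceil L/\mu_n\rceil\big).
\]
Then $|1-a_j\mu_j|\le\kappa/L$, and every other factor of $p(\mu_j)$ has absolute value at most $\kappa$. So $\max_j|p(\mu_j)|\le\kappa^n/L$, and for large $t$ we may take
\[
r=\frac{1}{nh}\log\frac{L}{2\kappa^n}=(1+o(1))\frac{\delta^2\log t}{5n^2h}.
\]
As $t\to\infty$ with all other data fixed, $R$ and $H$ are $O(\log t)$. By \eqref{eq:Q}, $Q=O(L^{2n+2})=O(t^{4\delta^2/5})$. So \eqref{eq:cond} holds for all large $t$. Lemma~\ref{lem:key} gives the bound, since $(1-4\delta)/(1+\delta)>\frac12$.
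\end{proof}

\emph{Remarks:} The bound in (b) is uniform in the initial condition, and $E(t+1)\le(1+\chi\kappa)E(t)$ by Lemma~\ref{lem:basic}. So under A1--A2 the equilibrium is globally asymptotically stable, with no condition like C3.

The rates require exact readings. If the readings carry errors of size at most $\epsilon$, the computation in (a) still gives $\limsup_t\xi(t)^TX\xi(t)\le\epsilon\sum_i\omega_i$.

Our proof of the last bound in (d) needs $L>2\kappa^n$. Its transient is therefore exponential in $n^2$, whereas those in (b) and in the first bound of (d) are polynomial.

\section{Comparative Study of Convergence Conditions and Rates}\label{sec:comp}

We first compare $D4$ with constant stepsizes chosen with full knowledge of the network and the curves. We then show that both inputs of our rule are needed.

\subsection{Constant stepsizes}

\begin{proposition}\label{prop:const}
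Consider any network in which each $f_i$ is a piecewise linear droop curve with a deadband of positive length and a segment of slope $-\alpha_i$. Let each bus use a constant stepsize $\gamma_i\in[0,1]$. Then there are delays bounded by $\tau$ and a nonempty open set of operating conditions for which either the equilibrium is unstable, or some trajectory satisfies
\[
\limsup_{t\to\infty}\|\xi(t)\|^{1/t}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/(\tau+1)} .
\]
\end{proposition}

\begin{proof}
Let all buses refresh their readings together, once every $\tau+1$ steps. Put $\Gamma=\diag(1-(1-\gamma_i)^{\tau+1})$. By taking $\tilde v=v^*-Xf(v^*)$, we can place all $v_i^*$ inside the deadbands, or all inside the sloped segments. Each choice covers an open set of $\tilde v$. Near the equilibrium, $\tau+1$ steps multiply the error by $M=I-\Gamma(I+SX)$, where $S=0$ in the first case and $S=A$ in the second.

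If some $\Gamma_{ii}\le2/(\kappa+1)$, take $S=0$. Then $M$ has the eigenvalue $1-\Gamma_{ii}\ge(\kappa-1)/(\kappa+1)$.

Otherwise take $S=A$. The matrix $\Gamma(I+AX)$ is similar to $\Gamma^{1/2}(I+A^{1/2}XA^{1/2})\Gamma^{1/2}$, whose largest eigenvalue exceeds $2\kappa/(\kappa+1)$. So $M$ has a real eigenvalue below $-(\kappa-1)/(\kappa+1)$.

If the eigenvalue has absolute value greater than one, the equilibrium is unstable. If not, start from a small multiple of its eigenvector.
\end{proof}

The exponent in Proposition~\ref{prop:const} is $(1+O(\kappa^{-2}))\,2/K$ as $\kappa\to\infty$. Theorem~\ref{thm:main}(b) attains $2/K$ up to the factor $1-6\delta$, without knowing $\kappa$ or $\tau$. On the open set in the proposition, A3 holds, so $D4$ converges there superlinearly.

For large $\kappa$, $D4$ also exceeds this exponent at the exceptional operating conditions. The map $T_a$ is a gradient step, for $\langle\cdot,\cdot\rangle$, on a $1$-strongly convex and $\kappa$-smooth function. Altschuler and Parrilo \cite{AP} give, for each $\kappa>1$, a number $m$ and $m$ stepsizes in $(0,1]$ that shrink the distance to the minimizer of every such function by a factor $\exp(-cm\kappa^{-0.79})$, where $c>0$ is an absolute constant. Theorem~\ref{thm:compete} then shows that, under A1--A2 and for every $\tilde v$,
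\[
\limsup_{t\to\infty}\|\xi(t)\|^{1/t}\le\exp\Big(-\frac{c(1-5\delta)}{\kappa^{0.79}(\tau+1)}\Big).
\]

\subsection{Stepsizes that use only the time or only the residual}

\begin{proposition}\label{prop:need}
Consider one controlled bus behind a line of reactance $x>0$, with no delay, $\Omega=[-1,1]$ and $f(v)=[1-v]_{-1}^1$. Fix a stepsize rule with values in $[0,1]$ that depends only on $t$, or only on $|d(t)|$. Then there are $x$, $\tilde v$ and $q(1)$ such that $|q^*|<1$ and $\limsup_t|\xi(t)|^{1/t}=1$.
\end{proposition}

\begin{proof}
For $q^*\in(-1,1)$, take $\tilde v=1-(1+x)q^*$. Then $f(v)=[q^*-x\xi]_{-1}^1$, and $q^*$ is the equilibrium injection.

Suppose the stepsize is $\gamma(|d|)$. Take $q^*=0$ and $q(1)=1/(1+x)$, so that $|d(1)|=1$. If $\gamma(1)=0$, the injection never moves. Otherwise $x=2/\gamma(1)-1$ gives $q(t+1)=-q(t)$ for all $t$.

Now suppose the stepsize is $\gamma(t)$. Take $q(1)=0$, and take $q^*$ outside the countable field generated by the numbers $\gamma(t)$. For fixed $t$ and a fixed pattern of saturations, $\xi(t)$ is a polynomial in $x$. Evaluate it formally at $x=-1$. An unsaturated step then leaves $q$ unchanged, and a saturated step maps $q$ to $(1-\gamma)q\pm\gamma$. So $q(t)$ lies in the field, and the polynomial is not identically zero. Hence, for all but countably many $x>0$, both $\xi(t)$ and
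\[
p_t(x)=\prod_{s<t}\big(1-\gamma(s)(1+x)\big)
\]
are nonzero for all $t$.

Assume that $\limsup_t|\xi(t)|^{1/t}<1$ for every $x>0$. Saturation then stops after finitely many steps. Outside the countable set, $\xi(t)$ is from then on a fixed nonzero multiple of $p_t(x)$. Thus
\begin{equation}\label{eq:neg}
\limsup_{t\to\infty}t^{-1}\log|p_t(x)|<0\quad\text{for almost every }x>0 .
\end{equation}

Let $x=Y^2$, where $Y$ is a standard Cauchy variable. The Poisson formula gives $\mathbb E\log|Y-a|=\frac12\log(1+a^2)$ for real $a$. For $\gamma\in(0,1]$ we have $1-\gamma(1+Y^2)=-\gamma(Y-a)(Y+a)$ with $1+a^2=1/\gamma$. Hence $\mathbb E\log|p_t(Y^2)|=0$ for every $t$. Also $t^{-1}\log|p_t(Y^2)|\le\log(1+Y^2)$, which is integrable. By Fatou's lemma, $\mathbb E\limsup_tt^{-1}\log|p_t(Y^2)|\ge0$. This contradicts \eqref{eq:neg}.
\end{proof}

These examples satisfy A1--A3, so $D4$ converges superlinearly on all of them.

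\section{Conclusion}\label{sec:conc}

On the linearized model with fixed loads, pseudo-gradient voltage control needs no network-dependent stepsize condition. One memoryless local rule, using a common time index and exact readings, converges under unknown bounded delays. For Lipschitz curves it converges geometrically at every operating condition and R-superlinearly at almost every one. We do not know whether the superlinear regime can be reached in polynomial time, or whether it extends to equilibria at corners of the curves.

\begin{thebibliography}{99}

\bibitem{ZFC} X. Zhou, M. Farivar, and L. Chen, ``Pseudo-gradient based local voltage control in distribution networks,'' arXiv:1508.02796, 2015.

\bibitem{Z21} X. Zhou, M. Farivar, Z. Liu, L. Chen, and S. H. Low, ``Reverse and forward engineering of local voltage control in distribution networks,'' \emph{IEEE Trans. Autom. Control}, 66(3):1116--1128, 2021.

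\bibitem{ZL} H. Zhu and H. J. Liu, ``Fast local voltage control under limited reactive power: Optimality and stability analysis,'' \emph{IEEE Trans. Power Syst.}, 31(5):3794--3803, 2016.

\bibitem{YFSC} Z. Yuan, J. Feng, Y. Shi, and J. Cort\'es, ``Stability constrained voltage control in distribution grids with arbitrary communication infrastructure,'' arXiv:2507.18158, 2025.

\bibitem{QLD} G. Qu, N. Li, and M. Dahleh, ``Real-time decentralized and robust voltage control in distribution networks,'' arXiv:1606.08101, 2016.

\bibitem{KZGB} V. Kekatos, L. Zhang, G. B. Giannakis, and R. Baldick, ``Voltage regulation algorithms for multiphase power distribution grids,'' \emph{IEEE Trans. Power Syst.}, 31(5):3913--3923, 2016.

\bibitem{GMCK} S. Gupta, A. Mehrizi-Sani, S. Chatzivasileiadis, and V. Kekatos, ``Scalable optimal design of incremental Volt/VAR control using deep neural networks,'' arXiv:2301.01440, 2023.

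\bibitem{DC} Y. Dong and W. Cui, ``Decentralized gain learning for voltage control via local trajectory convolution,'' arXiv:2609.30602, 2026.

\bibitem{MM} Y. Malitsky and K. Mishchenko, ``Adaptive gradient descent without descent,'' \emph{Proc. ICML}, 2020.

\bibitem{CKS} X. Chen, I. Kuruzov, and G. Scutari, ``A line-search-free method for adaptive decentralized optimization,'' arXiv:2605.00711, 2026.

\bibitem{Unk} ``Stepsize-based acceleration of gradient descent with unknown smoothness constants,'' preprint, arXiv:2612.49304.

\bibitem{Young} D. Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' \emph{J. Math. and Phys.}, 32:243--255, 1953.

\bibitem{Levin} L. A. Levin, ``Universal sequential search problems,'' \emph{Problems of Information Transmission}, 9(3):265--266, 1973.

\bibitem{Mart} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems \& Control Letters}, 6(2):87--91, 1985.

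\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, 7:471--493, 2002.

\bibitem{FCL} M. Farivar, L. Chen, and S. Low, ``Equilibrium and dynamics of local voltage control in distribution systems,'' \emph{Proc. IEEE CDC}, pp. 4329--4334, 2013.

\bibitem{Elias} P. Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, 21(2):194--203, 1975.

\bibitem{ARock} Z. Peng, Y. Xu, M. Yan, and W. Yin, ``ARock: An algorithmic framework for asynchronous parallel coordinate updates,'' \emph{SIAM J. Sci. Comput.}, 38(5):A2851--A2879, 2016.

\bibitem{AP} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule,'' \emph{J. ACM}, 72(2), 2025.

\end{thebibliography}
\end{document}
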